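\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,vlined,norelsize]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{eg}{Example}

\begin{document}
\title{Concealability Enforcement in Discrete Event Systems:
Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Duan, Hadjicostis, and Li (arXiv:2205.03170) state one necessary and one
sufficient condition, both of polynomial complexity, for a defensive function
to be $C$-enforcing, that is, to hide a secret event of a non-deterministic
finite automaton by editing its observations. We look for short proofs of these
results. The necessary condition, with $C$-enforceability understood as in
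their own proof, follows by running two paths side by side. The sufficient
condition cannot be proved as stated: a system with four states refutes it, and
deciding $C$-enforceability remains PSPACE-hard on the instances that satisfy
it. We replace it with a different polynomial condition, which is sufficient
for every system. The proof is a single induction that also produces an online
strategy. For a system with $n$ states, the necessary condition and the new
sufficient condition are checked on automata with $O(n^2)$ states, in place of
the original $O(n^4)$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} eavesdropper who knows the model of a discrete event system
may deduce hidden activity from the events that the system emits. Opacity
\cite{SH07} expresses the impossibility of such deductions. One way to enforce
it is to edit the emitted events, and a suitable editor can be found by solving
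a game on state estimates \cite{WL14}, \cite{WRRLS18}. The number of estimates
is exponential in general.

To avoid this cost when the secret is the occurrence of an event, Duan,
Hadjicostis, and Li \cite{DHL22} build an $E$-verifier, which follows four
copies of the system. Their main result has two halves: a necessary condition
\cite[Theorem~1]{DHL22} and a sufficient condition \cite[Theorem~2]{DHL22} for
a defensive function to be $C$-enforcing. Our aim was a simpler proof of this
result at full strength. For the second half that aim cannot be met, because
the statement is false. What we prove is the following.

(i) The necessary condition holds, with the definition read as in the original
proof (Theorem~\ref{thm:nec} and Remark~\ref{rem:reading}). The original
argument is also brief, but it leaves the correspondence between edits and
paths to a lemma stated without proof. We construct the path directly, and find
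that two of the four copies are redundant.

(ii) A new sufficient condition of polynomial complexity holds for every system
and yields an online strategy (Theorem~\ref{thm:suf}). Its proof is one
induction on the same two copies. It needs no defensive verifier and treats
deletions, insertions, and replacements alike.

(iii) The original sufficient condition fails on a four-state system
(Example~\ref{ex:counter}). Unless $\mathrm{P}=\mathrm{PSPACE}$, no
polynomial-time sufficient condition accepts all the instances on which it
happens to be right (Corollary~\ref{cor:hard}). It becomes valid if the initial
state survives pruning and states reached by the same observation enable the
same events (Proposition~\ref{prop:salvage}).

The labeled automaton and the verifier that we use come from fault diagnosis
\cite{JHCK01}, \cite{YL02}, as does the idea of taking the fault-free part of a
system as one factor of a product \cite{MJB11}. Pruning a game of true and fake
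states is the method of \cite{WL14}, \cite{WRRLS18}, \cite{DHL22}. The
condition in Theorem~\ref{thm:suf} is a variant of simulation \cite{Milner71}
in which a player may jump to a related state. Clemente and Mayr \cite{CM19}
give such jumps to the defending player, whereas we give them to the opponent.
Reductions from universality are standard in the study of opacity \cite{CDM12}.
We know of no earlier correction of \cite[Theorem~2]{DHL22}. All our comments
concern the arXiv text; we have not examined the statements in the journal
version \cite{DHL24}.

\section{Preliminaries}

\subsection{System Model}

A system is a non-deterministic finite automaton (NFA) $G=(X,E,f,x_0)$ with
$f:X\times E\to 2^X$ and generated language $L(G)$. Its events are split into
observable and unobservable ones, $E=E_o\dot{\cup}E_{uo}$, and the projection
$P$ erases the latter. As in \cite{DHL22}, there is one secret event
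$s\in E_{uo}$. It is also assumed there that $G$ is live and has no
unobservable cycle. Our proofs do not need these two assumptions, and our
examples satisfy them. Put
\begin{align*}
L&=P(L(G)),\\
K&=\{P(\lambda)\mid \lambda\in L(G),\ s\text{ does not occur in }\lambda\}.
\end{align*}
A sequence $\lambda\in L(G)$ is \emph{$s$-revealing} if $P(\lambda)\notin K$,
and $G$ is \emph{unconcealable} if it has such a sequence.

\subsection{Labeled Automaton}

The NFA $G_o=(X_o,E_o,f_o,x_0^o)$ records whether $s$ has occurred. It has
state set $X_o=X\times\{N,S\}$ and initial state $x_0^o=(x_0,N)$. For each
$t\in E_o$, $v\in E_{uo}^*$, and $q'\in f(q,vt)$, it has a transition on $t$
from $(q,l)$ to $(q',l')$, where $l'=N$ exactly when $l=N$ and $s$ does not
occur in $v$.\footnote{The displayed formula for $f_o$ in \cite{DHL22} asks for
an unobservable string whose projection is an observable event. We correct this
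misprint by following \cite{JHCK01}, to which that construction refers.}
We abbreviate $(q,l)$ to $ql$.

We write $x\xrightarrow{w}x'$ if a path labeled $w$ leads from $x$ to $x'$. An
event is \emph{enabled} at $x$ if it labels a transition leaving $x$. Let
$Y=X\times\{N\}$ and $Z(w)=f_o(x_0^o,w)$. By construction,
\begin{equation}\label{eq:LK}
w\in L\iff Z(w)\ne\emptyset,\qquad u\in K\iff Z(u)\cap Y\neq\emptyset.
\end{equation}
The label $S$ is never lost, so a path that ends in $Y$ lies entirely in $Y$.

\section{Concealability Enforcement Formulation}

\subsection{Defensive Function}

A defensive function $D$ offers, for each $t\in E_o$, a set of actions $t/o$
with \emph{input} $t$ and \emph{output} $o$. The output is the empty string
$\varepsilon$, a single observable event, or a string $et$ with $e\in E_o$. Let
$A(t)$ be the set of outputs offered for $t$, and put
$A(\varepsilon)=\{\varepsilon\}$ and $A(wt)=A(w)A(t)$. Thus $A(w)$ is the set
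written $P_D(D(w))$ in \cite{DHL22}.

\subsection{$C$-Enforceability}

\begin{definition}\label{def:enf}\cite[Definition~5]{DHL22}
The function $D$ is \emph{$C$-enforcing} if
\begin{enumerate}
\item[(C1)] $A(w)\cap K\neq\emptyset$ for every $w\in L$; and
\item[(C2)] for every $s$-revealing sequence $\lambda$ there is
$u\in A(P(\lambda))\cap K$ such that, whenever $\lambda\lambda'\in L(G)$, some
string in $A(P(\lambda\lambda'))\cap K$ has $u$ as a prefix.
\end{enumerate}
\end{definition}

The first condition is worded in \cite{DHL22} as the requirement that $D(w)$ be
``defined.'' The proof of the necessary condition there counts the absence of a
feasible action as a violation of it, and (C1) makes this meaning explicit.
Remark~\ref{rem:reading} discusses the weaker reading.

\begin{definition}
A \emph{strategy} is a map $\sigma:L\to K$ such that
$\sigma(\varepsilon)=\varepsilon$ and $\sigma(wt)\in\sigma(w)A(t)$ whenever
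$wt\in L$.
\end{definition}

A strategy works online, since it chooses each output from the observations
made so far.

\begin{lemma}\label{lem:strategy}
If a strategy exists, then $D$ is $C$-enforcing.
\end{lemma}

\textit{Proof:}
We have $\sigma(w)\in A(w)\cap K$, and $\sigma(w)$ is a prefix of $\sigma(ww')$
whenever $ww'\in L$. This gives (C1), and (C2) with $u=\sigma(P(\lambda))$.
\hfill$\diamond$

\section{Verification of $C$-Enforceability}

\subsection{Verifier and Product Automaton}

Call $x,z\in X_o$ \emph{co-relative}, written $x\sim z$, if both belong to
$Z(w)$ for some $w$. These pairs form the state set $X_v$ of the
\emph{verifier}, which is the accessible part of $G_o\times G_o$.

\begin{definition}
The \emph{product automaton} $H$ has state set $X_o\times Y$ and initial state
$(x_0^o,x_0^o)$. It has a transition $(x,y)\xrightarrow{t/o}(x',y')$ whenever
$o\in A(t)$, $x\xrightarrow{t}x'$, and $y\xrightarrow{o}y'$.
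\end{definition}

The first coordinate follows the true observations. The second follows a
secret-free explanation of the edited ones.

The \emph{$E$-verifier} $V_E$ of \cite[Definitions~7 and~8]{DHL22} doubles each
coordinate. Its states are quadruples $(x_1,x_2;y_1,y_2)\in X_o^4$ with
$y_1\in Y$ or $y_2\in Y$. For $o\in A(t)$, a transition $t/o$ leads from one
such state to another, $(x_1',x_2';y_1',y_2')$, whenever
$x_i\xrightarrow{t}x_i'$ and $y_i\xrightarrow{o}y_i'$ for $i=1,2$. All four
coordinates start at $x_0^o$, and only the accessible part is kept. The
co-relative set of a state $x\in X_o$ consists of the states of $V_E$ with
$x\in\{x_1,x_2\}$. It is \emph{legal} if every event enabled at $x$ is the
input of a transition leaving one of its members.

\subsection{Necessary Condition}

The last sentence of the next theorem is \cite[Theorem~1]{DHL22}.

\begin{theorem}\label{thm:nec}
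Let $D$ be $C$-enforcing, and let $x$ be a reachable state of $G_o$. Then every
event $t$ enabled at $x$ is the input of a transition leaving some reachable
state $(x,y)$ of $H$. In particular, the co-relative set of $x$ is legal.
\end{theorem}

\textit{Proof:}
Take a path of $G_o$ from $x_0^o$, labeled $wt$, whose last transition leaves
$x$. By (C1) and \eqref{eq:LK}, some string in $A(wt)$ labels a path from
$x_0^o$ inside $Y$. Cut the second path into one piece for each event of $wt$.
Side by side, the two paths form a path of $H$ whose last transition has input
$t$ and leaves a state $(x,y)$. Writing each coordinate twice turns it into a
path of $V_E$.
\hfill$\diamond$

The test on $H$ is in fact equivalent to legality. Consider a path of $V_E$
from the initial state whose last transition has input $t$ and leaves a state
with $x_i=x$. Some coordinate $y_j$ ends in $Y$, and hence stays in $Y$
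throughout. Keeping only $x_i$ and $y_j$ gives the required path of $H$.

\begin{remark}\label{rem:reading}
Suppose that (C1) is weakened to $A(w)\neq\emptyset$. If $t\in A(t)$ for all
$t$, the notion does not change: strings of $K$ may pass unedited, and (C2)
covers the strings of $L-K$. Otherwise the necessary condition can fail under
this reading. Take $0\xrightarrow{a}1\xrightarrow{a}1$ and
$0\xrightarrow{s}2\xrightarrow{b}2$, with initial state $0$, $A(a)=\{b\}$, and
$A(b)=\{a\}$. Then (C2) holds, since $b^k$ is edited to $a^k\in K$, but the
event $a$ at $0N$ has no feasible action. Our remaining results hold under both
readings: the positive ones construct a strategy, and the negative ones violate
(C2).
\end{remark}

\subsection{Sufficient Condition}

The defensive function does not know which state of $Z(w)$ the system occupies.
It may track any one of them, provided that it is ready for the next event to
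come from a co-relative state.

\begin{definition}\label{def:closed}
A set $W\subseteq X_o\times Y$ is \emph{closed} if, for every $(x,y)\in W$,
every $z\sim x$, and every $t$ enabled at $z$, some transition of $H$ with
input $t$ leads from $(z,y)$ into $W$.
\end{definition}

\begin{theorem}\label{thm:suf}
If $(x_0^o,x_0^o)$ belongs to a closed set $W$, then a strategy exists, and so
$D$ is $C$-enforcing.
\end{theorem}

\textit{Proof:}
By induction on the length of $w\in L$, we define $\sigma(w)$ together with a
pair $(x,y)\in W$ such that
\[
x\in Z(w)\quad\text{and}\quad y\in Z(\sigma(w)).
\]
For $w=\varepsilon$, take $\sigma(w)=\varepsilon$ and $(x_0^o,x_0^o)$. If
$wt\in L$, then $t$ is enabled at some $z\in Z(w)$, and $z\sim x$. Hence there
is a transition $(z,y)\xrightarrow{t/o}(x',y')$ into $W$. Put
$\sigma(wt)=\sigma(w)o$; then $x'\in Z(wt)$ and $y'\in Z(\sigma(wt))$, as
required. Since $y\in Y$ at every step, $\sigma$ takes values in $K$ by
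\eqref{eq:LK}. Lemma~\ref{lem:strategy} applies.
\hfill$\diamond$

Algorithm~\ref{alg} decides the hypothesis of Theorem~\ref{thm:suf}, because
its final set is closed and it never removes a member of a closed set.

\begin{algorithm}[htbp]
\caption{Test for a closed set}\label{alg}
\LinesNumbered
\KwIn{$G_o$, the relation $\sim$, and the product $H$.}
$W:=X_o\times Y$\;
\While{some $(x,y)\in W$ violates Definition~\ref{def:closed}}{
  remove $(x,y)$ from $W$\;
}
\If{$(x_0^o,x_0^o)\in W$}{\Return $C$-enforcing.}
\Return Inconclusive.
\end{algorithm}

\begin{remark}
The product $H$ has $2|X|^2$ states and the verifier has at most $4|X|^2$,
whereas the bound for the $E$-verifier in \cite{DHL22} is $16|X|^4$.
Theorem~\ref{thm:nec} requires a reachability search in $H$, and
Algorithm~\ref{alg} makes at most $2|X|^2$ removals, so both tests take
polynomial time. To run the strategy, one stores only the current set $Z(w)$
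and the pair $(x,y)$, and updates them in polynomial time per event.
\end{remark}

\begin{remark}
Suppose that any two sets $Z(w)$ are equal or disjoint, and that each has at
most one state in $Y$. This holds, for instance, if $G_o$ is deterministic.
Then Algorithm~\ref{alg} succeeds \emph{exactly} when a strategy exists.
Indeed, given a strategy $\sigma$, let $y_w$ be the state in
$Z(\sigma(w))\cap Y$, and put $W=\{(x,y_w)\mid w\in L,\ x\in Z(w)\}$. If
$z\sim x\in Z(w)$ and $z\xrightarrow{t}x'$, then $z\in Z(w)$ and $x'\in Z(wt)$.
Write $\sigma(wt)=\sigma(w)o$ with $o\in A(t)$. A path from $x_0^o$ to $y_{wt}$
labeled $\sigma(w)o$ lies in $Y$, so it is at $y_w$ after $\sigma(w)$. Thus
$(z,y_w)\xrightarrow{t/o}(x',y_{wt})$, and $W$ is closed. It contains
$(x_0^o,x_0^o)$.
\end{remark}

\section{Limits of the Reduced $E$-Verifier}

The reduced $E$-verifier \cite[Algorithm~2]{DHL22} is obtained by repeatedly
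deleting a state $(x_1,x_2;y_1,y_2)$ if some event enabled at both $x_1$ and
$x_2$ is the input of no transition from that state to a remaining state. The
states left at the end are the \emph{survivors}. We say that $(G,D)$
\emph{passes the pruning test} if every pair in $X_v$ is the first half of a
survivor. The assertion of \cite[Theorem~2]{DHL22} is that $D$ is then
$C$-enforcing.

\subsection{Counterexample and Hardness}

Let $M$ be a live NFA over $\{a,b\}$ with initial state $m_0$ and generated
language $L(M)$. Form $G_M$ by adding three states $0,1,2$, of which $0$ is
initial, and the transitions
\begin{gather*}
0\xrightarrow{a,b}m_0,\qquad 0\xrightarrow{b}2,\qquad 2\xrightarrow{a,b}2,\\
0\xrightarrow{s}1,\qquad 1\xrightarrow{a,b,c}2 .
\end{gather*}
Only $s$ is unobservable. Define $D$ by $A(a)=\{a\}$, $A(b)=\{b\}$, and
$A(c)=\{b,c\}$. For this system,
\begin{align*}
L&=\{\varepsilon\}\cup\{a,b,c\}\{a,b\}^*,\\
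K&=\{\varepsilon\}\cup aL(M)\cup b\{a,b\}^*.
\end{align*}
The sequence $sc$ is $s$-revealing, so $G_M$ is unconcealable, as the
enforcement problem of \cite{DHL22} assumes.

\begin{proposition}\label{prop:family}
For every such $M$, the pair $(G_M,D)$ passes the pruning test, and the initial
state of $V_E$ survives. However, $D$ is $C$-enforcing if and only if
$L(M)=\{a,b\}^*$.
\end{proposition}

\textit{Proof:}
Consider three kinds of states of $V_E$.
\begin{enumerate}
\item A state $(x_1,x_2;2N,2N)$ answers each event enabled at $x_1$ and $x_2$
by $a/a$, $b/b$, or $c/b$, and moves to a state of the same kind.
\item A state $(mN,mN;mN,mN)$, with $m$ in $M$, answers each enabled event by
copying it, and moves to a state of the same kind.
\item The initial state moves to the second kind by $a/a$, and to the first
kind by $b/b$ and by $c/b$.
\end{enumerate}
None of these states can be the first among them to be deleted, so they all
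survive. Next, the sets $Z(a)=\{m_0N,2S\}$ and $Z(c)=\{2S\}$ are contained in
$Z(b)=\{m_0N,2N,2S\}$. Hence, for every non-initial pair $(x_1,x_2)\in X_v$,
both $x_1$ and $x_2$ lie in $Z(bw)$ for some $w\in\{a,b\}^*$. Copying $bw$
reaches $(x_1,x_2;2N,2N)$ through states of the first kind. The pruning test is
therefore passed.

If $L(M)=\{a,b\}^*$, then replacing $c$ by $b$ is a strategy. If some
$w\in\{a,b\}^*$ is not in $L(M)$, then $saw$ is $s$-revealing and
$A(aw)=\{aw\}$ is disjoint from $K$, which violates (C2).
\hfill$\diamond$

The proof shows that the outcome is the same if the accessible part is taken
again after pruning. It is also the same if inaccessible states are never
discarded, since the first kind then covers all of $X_o\times X_o$.

\begin{eg}\label{ex:counter}
Let $M$ have a single state $3$ with a loop on $a$. Then $G_M$ has four states
and passes the pruning test. Yet the observation $ab$ reveals the secret, and
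$D$ can edit neither $a$ nor $b$. Hence \cite[Theorem~2]{DHL22} is false.

The example shows where the original argument breaks. The initial state
survives the event $a$ thanks to its successor $(3N,3N;3N,3N)$, although the
system may really have moved to $2S$. The pair $(2S,2S)$ is covered by the
survivor $(2S,2S;2N,2N)$, but that survivor cannot be reached after an initial
$a$. Definition~\ref{def:closed} detects the danger, since $2S\sim 3N$.

If we also allow the action $a/b$, then
$\{(0N,0N)\}\cup(X_o\times\{2N\})$ is closed: $0N$ is co-relative only to
itself, and every event can be answered by $b$. Theorem~\ref{thm:suf} then
certifies the enlarged function.
\hfill$\diamond$
\end{eg}

\begin{corollary}\label{cor:hard}
Deciding whether $D$ is $C$-enforcing is PSPACE-hard, even on instances that
pass the pruning test. Hence, unless $\mathrm{P}=\mathrm{PSPACE}$, no
polynomial-time sufficient condition accepts every $C$-enforcing instance that
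passes this test.
\end{corollary}

\textit{Proof:}
For an NFA $M$ over $\{a,b\}$ with one initial state and all states final, it
is PSPACE-hard to decide whether $L(M)\neq\{a,b\}^*$ \cite[Lemma~2]{KRS09}. The
complementary problem is then PSPACE-hard too. Make $M$ live by repeatedly
deleting states without outgoing transitions. This does not affect
universality. The language can only shrink, and if $M$ is universal with $k$
states, then the $w$-part of a run on $wa^k$ leads to a cycle and is spared. If
$m_0$ is deleted, then $M$ is not universal, and we replace it by the automaton
of Example~\ref{ex:counter}. Proposition~\ref{prop:family} completes the
reduction. A sufficient condition as in the statement would decide all the
instances $(G_M,D)$.
\hfill$\diamond$

\subsection{A Valid Special Case}

The induction used for Theorem~\ref{thm:suf} also gives a correct version of
the original statement.

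\begin{proposition}\label{prop:salvage}
If the initial state of $V_E$ survives, and co-relative states of $G_o$ enable
the same events, then a strategy exists, and so $D$ is $C$-enforcing.
\end{proposition}

\textit{Proof:}
Starting from the initial state, maintain a survivor $(x_1,x_2;y_1,y_2)$ with
$x_1,x_2\in Z(w)$ and $y_1,y_2\in Z(\sigma(w))$. If $wt\in L$, then $t$ is
enabled at a state of $Z(w)$, and hence at $x_1$ and $x_2$. So some transition
$t/o$ leads to a survivor. Follow it and put $\sigma(wt)=\sigma(w)o$. One of
$y_1,y_2$ is always in $Y$, so $\sigma$ takes values in $K$.
\hfill$\diamond$

Neither hypothesis can be dropped, even when the pruning test is passed.
Example~\ref{ex:counter} satisfies the first, and the next example satisfies
the second.

\begin{eg}
Take the system with initial state $0$ and transitions
\[
0\xrightarrow{a}0,\qquad 0\xrightarrow{s}1\xrightarrow{c}1,\qquad
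0\xrightarrow{b}2\xrightarrow{a,b,c}2 .
\]
Allow the actions $a/a$, $b/b$, $c/c$, and $a/b$. Here $G_o$ is deterministic,
with reachable states $0N$, $1S$, and $2N$. For each of these states $x$, the
state $(x,x;2N,2N)$ is reached by $a/b$ and at most one further action. It
survives because state $2$ has a loop on every observable event. Thus the
pruning test is passed. But $sc$ is $s$-revealing and $c$ cannot be edited, so
(C2) fails.
\hfill$\diamond$
\end{eg}

\section{Conclusions}

One necessary and one sufficient condition for $C$-enforceability can be
checked in polynomial time, and each has a proof of a few lines on a product of
quadratic size. The necessary condition is that of \cite{DHL22}, with the
definition read as in (C1). The sufficient condition is a different one,
because the condition stated there is not sufficient. The correction consists
of starting from the initial state and answering every event that a co-relative
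state can produce.

\begin{thebibliography}{99}

\bibitem{SH07}
A.~Saboori and C.~N. Hadjicostis, ``Notions of security and opacity in discrete
event systems,'' in \emph{Proc. 46th IEEE Conf. Decision and Control}, 2007,
pp.~5056--5061.

\bibitem{WL14}
Y.-C. Wu and S.~Lafortune, ``Synthesis of insertion functions for enforcement
of opacity security properties,'' \emph{Automatica}, vol.~50, no.~5,
pp.~1336--1348, 2014.

\bibitem{WRRLS18}
Y.-C. Wu, V.~Raman, B.~C. Rawlings, S.~Lafortune, and S.~A. Seshia, ``Synthesis
of obfuscation policies to ensure privacy and utility,'' \emph{J. Automated
Reasoning}, vol.~60, no.~1, pp.~107--131, 2018.

\bibitem{DHL22}
W.~Duan, C.~N. Hadjicostis, and Z.~Li, ``Event concealment and concealability
enforcement in discrete event systems under partial observation,''
arXiv:2205.03170, 2022.

\bibitem{JHCK01}
S.~Jiang, Z.~Huang, V.~Chandra, and R.~Kumar, ``A polynomial algorithm for
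testing diagnosability of discrete-event systems,'' \emph{IEEE Trans. Autom.
Control}, vol.~46, no.~8, pp.~1318--1321, 2001.

\bibitem{YL02}
T.-S. Yoo and S.~Lafortune, ``Polynomial-time verification of diagnosability of
partially observed discrete-event systems,'' \emph{IEEE Trans. Autom. Control},
vol.~47, no.~9, pp.~1491--1495, 2002.

\bibitem{MJB11}
M.~V. Moreira, T.~C. Jesus, and J.~C. Basilio, ``Polynomial time verification
of decentralized diagnosability of discrete event systems,'' \emph{IEEE Trans.
Autom. Control}, vol.~56, no.~7, pp.~1679--1684, 2011.

\bibitem{Milner71}
R.~Milner, ``An algebraic definition of simulation between programs,'' in
\emph{Proc. 2nd Int. Joint Conf. Artificial Intelligence}, 1971, pp.~481--489.

\bibitem{CM19}
L.~Clemente and R.~Mayr, ``Efficient reduction of nondeterministic automata
with application to language inclusion testing,'' \emph{Logical Methods in
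Computer Science}, vol.~15, no.~1, 2019, arXiv:1711.09946.

\bibitem{CDM12}
F.~Cassez, J.~Dubreil, and H.~Marchand, ``Synthesis of opaque systems with
static and dynamic masks,'' \emph{Formal Methods in System Design}, vol.~40,
no.~1, pp.~88--115, 2012.

\bibitem{DHL24}
W.~Duan, C.~N. Hadjicostis, and Z.~Li, ``Event concealment and concealability
enforcement in discrete event systems under partial observation,'' \emph{IEEE
Trans. Autom. Control}, vol.~69, pp.~7263--7269, 2024,
doi:10.1109/TAC.2024.3397198.

\bibitem{KRS09}
J.-Y. Kao, N.~Rampersad, and J.~Shallit, ``On NFAs where all states are final,
initial, or both,'' \emph{Theoretical Computer Science}, vol.~410,
pp.~5010--5021, 2009. Numbering as in arXiv:0808.2417.

\end{thebibliography}

\end{document}
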